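# How much can the tightened storage formulation overstate profit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tightened state-of-charge constraints of Baldick, Chen, and Huang for a storage device that cannot pump and generate simultaneously, and ask by what factor their continuous relaxation can overstate profit. We assume constant ratings, zero minimum operating levels, and a free final state-of-charge. The factor is unbounded for the standard formulation, but at most three for the tightened one. When the capacity is at least twice the sum of the per-interval pumping and generating ratings, we determine the exact worst case over horizons, initial states, and linear objectives. It depends only on the ratio of the two ratings. It equals two if this ratio is at most two or is an integer. For some other ratios it is strictly larger, and its largest value lies between 2.0282 and 2.0284.

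*Key words:* Energy storage, state-of-charge constraints, integrality gap

## 1. Introduction

We consider a storage device with a state-of-charge (SOC) and mutually exclusive pumping and generating modes. Its continuous relaxation can use both modes at once, and may profit from doing so when prices are negative. Baldick, Chen, and Huang [2] limit this behavior by testing pumping and generation separately against the SOC limits. They show that their formulation is tighter than the standard one, that it still has fractional vertices, and that it is exact under positive prices and divisibility assumptions.

It is natural to ask what these constraints guarantee when they are not exact. If the relaxation reports a certain profit, is the real device sure to earn a fixed share of it? For the standard formulation the answer is no, since the relaxation can report a profit when none is available.

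This paper shows that tightening changes the answer. For a device with constant ratings, zero minimum operating levels, and a free final SOC, we prove two results.

First, every relaxed schedule is the sum of three feasible schedules, which can be constructed without knowledge of the future.

Second, suppose the capacity is at least twice the sum of the two ratings, measured as SOC change per interval. Let $\kappa\ge1$ be the larger rating divided by the smaller, and let $f$ be the fractional part of $\kappa$. Then the worst ratio of relaxed to true profit, over all horizons, initial states, and linear objectives, is exactly

$$\rho(\kappa)=2+\frac{f\,\max\{0,\ \kappa(1-f)-1\}}{\kappa(\kappa+1)}. \tag{1}$$

Section 2 surveys related work and Section 3 specifies the model. Section 4 gives the property of vertices that we need. Section 5 presents the main results, Section 6 illustrates them, and Section 7 concludes. The main construction is in the Appendix.

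## 2. Literature survey

### 2.1. Exactness of relaxations

Sufficient conditions for storage relaxations to be exact appear in [2, 8, 12], and [9] gives a necessary and sufficient condition in terms of a relaxed optimizer. These results identify instances with no gap. They do not bound the relative gap of the other instances.

### 2.2. Convex hulls

When the ratings do not exceed the capacity, the tightened constraints describe the convex hull of one interval with variable incoming SOC [5, 11]. Morales [10] derives multi-period facets and reports that the strongest earlier relaxation charges and discharges simultaneously in 43% to 77% of his negative-price instances. Polynomial algorithms and extended formulations for a single device are given in [1, 3].

Our concern is the quality of the small formulation that is embedded in larger models. We know of no earlier constant-factor guarantee for it.

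### 2.3. Fleets and worst-case comparisons

The closest work in method is by Elsaadany, Almassalkhi, and Tindemans [6]. They realize simultaneous charging and discharging with a fleet of identical elements, charging the emptiest and discharging the fullest. Their guarantee requires the aggregate SOC to stay away from both limits. We use this priority idea where it suffices, but the constant (1) is determined by what happens at the limits.

The equivalence between an integrality gap and a scaled convex decomposition is standard [4, 7]. Theorem 1 adapts the familiar idea of triple buffering.

## 3. Definitions and assumptions

### 3.1. Feasible regions

In [2], pumping $p_t$ raises the SOC by $\alpha p_t$ and generation $g_t$ lowers it by $\beta g_t$, where $0<\alpha<\beta$. We work in SOC units:

$$P_t=\alpha p_t,\quad G_t=\beta g_t,\quad a=\alpha\overline p,\quad b=\beta\overline g,\quad e_t=s_t-\underline s,\quad E=\overline s-\underline s.$$

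The ratings $a,b>0$, the capacity $E$, and the initial SOC $e_0\in[0,E]$ are given. Eliminating the relaxed commitment variables from the tightened formulation leaves, for $t=1,\dots,T$:

$$e_t=e_{t-1}+P_t-G_t, \tag{2}$$

$$P_t\ge0,\quad G_t\ge0,\quad P_t/a+G_t/b\le1, \tag{3}$$

$$G_t\le e_{t-1},\quad e_{t-1}+P_t\le E. \tag{4}$$

Let $\mathbb X'$ be the set of schedules $x=(P,G)$ satisfying (2)–(4). The standard formulation has $0\le e_t\le E$ in place of (4).

Unless stated otherwise, we make:

**Assumption 1.** The minimum pumping and generating levels are zero, and no final SOC is prescribed.

The feasible schedules then form the set
$$\mathbb X=\{x\in\mathbb X'\mid P_tG_t=0\text{ for all }t\}.$$
The model is symmetric under *reflection*, which exchanges $P$ with $G$, $a$ with $b$, and $e_t$ with $E-e_t$.

For the exact constant we also need:

**Assumption 2.** $E\ge2(a+b)$.

### 3.2. Objectives

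Let $V$ and $V'$ be the maxima of $\sum_t(\gamma_tG_t+\pi_tP_t)$ over $\mathbb X$ and $\mathbb X'$, respectively. Since idling is feasible, $0\le V\le V'$.

Arbitrary coefficients allow separate prices for pumping and generating. The *single-price* objectives of [2], with electricity prices $c_t$ and a value $d\in\mathbb R$ for final stored energy, have $\gamma_t=c_t/\beta-d$ and $\pi_t=d-c_t/\alpha$.

### 3.3. Fleets

A *fleet* is a finite collection of schedules in $\mathbb X$, called *members*, with non-negative weights. The *mass* of a set of members is its total weight. A fleet *reproduces* $x$ if the weighted sum of its members is $x$. When constructing a fleet, we may divide a member into copies of smaller weight that subsequently act differently.

**Lemma 1.** *Fix $T$ and $e_0$, and let $M>0$. Then $V'\le MV$ for every linear objective if and only if every vertex of $\mathbb X'$, and hence every point of $\mathbb X'$, is reproduced by a fleet of mass $M$.*

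*Proof* The points reproduced by fleets of mass $M$ form the compact convex set $M\operatorname{conv}\mathbb X$. By separation, both statements say that this set contains $\mathbb X'$. Q.E.D.

## 4. Vertex structure

Call interval $t$ *lower-tight* if $G_t=e_{t-1}$, *upper-tight* if $e_{t-1}+P_t=E$, and *tight* if either holds. The corners $(0,0)$, $(a,0)$, and $(0,b)$ of the triangle (3) are *idling*, *full pumping*, and *full generation*. An interval is *uneven* if it is neither tight nor at a corner.

The next lemma is the analogue for $\mathbb X'$ of known results for $\operatorname{conv}\mathbb X$ [1, 10], and is related to the epochs of [2].

**Lemma 2.** *At a vertex of $\mathbb X'$, there is a tight interval between any two uneven intervals.*

*Proof* Suppose $i<j$ are uneven, with no tight interval between them. A non-corner point of the triangle can be moved in both directions parallel to some side, and $P-G$ varies along every side. We can therefore change $P_i-G_i$ by $\delta$ and $P_j-G_j$ by $-\delta$, for small $\delta$ of either sign. Among the constraints (4), only those of intervals $i,\dots,j$ are affected, and these are slack. So the point is not a vertex. Q.E.D.

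## 5. Standalone operation

### 5.1. Bounds on the relaxed profit

**Theorem 1.** *Under Assumption 1, every $x\in\mathbb X'$ is the sum of three schedules in $\mathbb X$ whose actions in interval $t$ depend only on intervals $1,\dots,t$ of $x$. In particular, $V'\le3V$.*

*Proof* Define the displacement of a device as its SOC minus $e_0$. We operate three devices so that at least one displacement is always zero. Before a given interval, let the other two be $y\ge z$. Then (4) reads
$$y+z-G\ge-e_0,\qquad y+z+P\le E-e_0.$$
We assign the actions as follows:

- If $z\le0\le y$, the device at $y$ generates $G$ and the device at $z$ pumps $P$.
- If $z>0$ and $G\le z$, the device at $z$ generates $G$ and the device at $y$ pumps $P$.
- If $z>0$ and $G>z$, the device at $z$ generates $z$, the device at $y$ generates $G-z$, and the third device pumps $P$.
- If $y<0$, we use the reflection of the preceding two rules.

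In each case some displacement is zero afterwards. No device uses both modes or exceeds a rating, and the displayed inequalities keep all three within the SOC limits. Q.E.D.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\kappa=\max\{a/b,b/a\}$.*

1. *For every horizon, initial SOC, and linear objective, $V'\le\rho(\kappa)V$.*
2. *For each such $a,b,E$, item 1 fails if $\rho(\kappa)$ is replaced by a smaller number.*
3. *Even for single-price objectives, it fails for every number smaller than two.*

*Proof* Write
$$m=\lfloor\kappa\rfloor,\qquad f=\kappa-m,\qquad\lambda=\frac{\kappa(1-f)-1}{\kappa(\kappa+1)},$$
so that $\rho(\kappa)=2+f\max\{\lambda,0\}$.

For item 1, we reproduce each vertex with a fleet of mass at most $\rho(\kappa)$. The Appendix does this in the following steps:

- reducing to an initial SOC near the lower limit,
- constructing a fleet of mass two when $a\le b$,
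- treating all but one pattern of intervals when $a>b$, and
- treating that pattern with the additional mass.

For items 2 and 3, reflect and scale so that $b=1$ and $a=\kappa$. Let $e_0=\varepsilon>0$ be small.

First take $T=1$ and the objective $G_1/\varepsilon+P_1/a$. Then $V=1$, whereas $G_1=\varepsilon$, $P_1=a(1-\varepsilon)$ gives $V'\ge2-\varepsilon$. Since $\alpha\ne\beta$, every one-interval objective is single-price. This proves item 3, and also item 2 when $\rho(\kappa)=2$.

Now suppose $f>0$ and $\lambda>0$. Consider this schedule with $T=m+3$:

| $t$ | $1$ | $2,\dots,m$ | $m+1$ | $m+2$ | $m+3$ |
|---|---|---|---|---|---|
| $P_t$ | $a(1-\varepsilon)$ | $0$ | $a\lambda$ | $1$ | $0$ |
| $G_t$ | $\varepsilon$ | $1$ | $1-\lambda$ | $e_{m+1}$ | $1$ |

Here $e_m=1+f-a\varepsilon$ and
$$e_{m+1}=f-a\varepsilon+(a+1)\lambda=1-1/a-a\varepsilon,$$
so the schedule lies in $\mathbb X'$ for small $\varepsilon$.

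Suppose a fleet of mass $M$ reproduces it, and consider one member $(\tilde P,\tilde G)$ with SOC $\tilde e$. This member does not pump in intervals $2,\dots,m$. Let $I\in\{0,1\}$ indicate that it pumps in interval 1, and let $J\in\{0,1\}$ indicate that it generates in interval $m+2$. Put $\sigma=\tilde e_{m+1}-\tilde G_{m+2}\ge0$. We claim that

$$\tilde G_1/\varepsilon\le1-I, \tag{5}$$

$$\sum_{t=2}^{m+2}\tilde G_t-(1-f)\tilde P_{m+1}\le mI+fJ+\varepsilon, \tag{6}$$

$$\tilde G_{m+3}-\sigma\le1-J. \tag{7}$$

Inequality (5) follows from $\tilde G_1\le\varepsilon$ and mutual exclusivity. For (7), if $J=1$ then $\tilde e_{m+2}=\sigma$, while if $J=0$ we use $\tilde G_{m+3}\le1$. For (6) there are three cases:

- If $I=1$, and either $J=0$ or $\tilde P_{m+1}>0$, then at most $m$ terms of the sum are non-zero.
- If $I=J=1$ and $\tilde P_{m+1}=0$, then the sum is at most the available energy $\varepsilon+m+f$.
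- If $I=0$, put $S=\sum_{t=2}^{m+1}\tilde G_t$. Then $S\le\varepsilon$ and $S+\tilde G_{m+2}-\tilde P_{m+1}\le\varepsilon$. Combine these with weights $f$ and $1-f$, and add $f\tilde G_{m+2}\le fJ$.

In $m\times(5)+(6)+f\times(7)$ the indicators cancel, and the right-hand side is $a+\varepsilon$. Sum this inequality over the fleet. The weighted sum of $\sigma$ is $(M-1)\varepsilon$, so
$$a(2+f\lambda-\varepsilon)-f(M-1)\varepsilon\le M(a+\varepsilon).$$
If one value of $M$ works for all small $\varepsilon$, then $M\ge2+f\lambda$. Lemma 1 gives item 2. Q.E.D.

The next consequence concerns devices embedded in a larger convex model, such as the relaxation of a unit commitment problem.

**Corollary 1.** *Consider any number of devices satisfying Assumptions 1 and 2, and let $M$ be the largest of their values $\rho(\kappa)$. Let the system cost $\varphi$ be a convex function of their schedules, finite when all are idle. Then*
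$$\varphi(0)-\inf_{\prod_i\operatorname{conv}\mathbb X_i}\varphi\ \ge\ \frac1M\Big(\varphi(0)-\inf_{\prod_i\mathbb X_i'}\varphi\Big).$$

*Proof* If $x\in\prod_i\mathbb X_i'$, then $x/M\in\prod_i\operatorname{conv}\mathbb X_i$. By convexity, $\varphi(x/M)\le\varphi(x)/M+(1-1/M)\varphi(0)$. Q.E.D.

**Corollary 2.** *Suppose the final SOC is free, $a=b$, both $e_0$ and $E$ are multiples of $a$, and $E\ge4a$. Then, for arbitrary minimum operating levels and every objective linear in $(P,G)$, the relaxed profit is at most twice the true profit.*

*Proof* The relaxation projects onto $\mathbb X'$ whatever the minimum levels, since the commitment variables can be set to $P_t/a$ and $G_t/b$.

With zero minimum levels and fixed modes, the constraints on $(P_t-G_t)/a$ are integer bounds on entries and on partial sums. This system is totally unimodular. Hence $V$ is attained using only idling, full pumping, and full generation, which are feasible for any minimum levels. Now apply Theorem 2. Q.E.D.

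### 5.2. Discussion

If $1\le\kappa<2$, then $\kappa(1-f)=1-f^2\le1$, so $\rho(\kappa)=2$. We also have $\rho(\kappa)=2$ at every integer. Maximizing the numerator in (1) over $f$ with $\kappa$ held fixed gives
$$\rho(\kappa)-2\le\frac{(\kappa-1)^2}{4\kappa^2(\kappa+1)}<0.0284,$$
where the middle expression is largest at $\kappa=(3+\sqrt{17})/2$. On the other hand, $\rho(10/3)=2+11/390>2.0282$.

Corollary 1 limits what further valid inequalities for individual devices can achieve. Under its hypotheses, when ratings are within a factor of two, such inequalities can remove at most half of the saving that the tightened relaxation attributes to storage. Corollary 2 complements the exactness theorem of [2], since it uses the same divisibility conditions but allows prices of either sign.

Since Theorem 1 uses no future information, its factor of three also applies to expected profit on a scenario tree.

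Neither part of Assumption 1 can simply be dropped. Take $T=1$ and the objective $P_1$. If the initial headroom is positive but below the minimum pumping amount, the true profit is zero and the relaxed profit is positive. The same happens if $0<e_0<E$ and we require $e_1=e_0$.

Finally, Theorem 2 is a worst-case statement. Its examples start near an SOC limit, and the single-price example has $c_1<0$ and $d<0$. The examples that exceed two use general linear objectives.

## 6. Numerical examples

### 6.1. The standard formulation

Take $T=1$, $e_0=E$, $c_1=-1$, and $d=0$. Then $V=V'=0$. The standard relaxation allows $P_1=G_1=ab/(a+b)$, with positive profit $(1/\alpha-1/\beta)ab/(a+b)$. It therefore has no finite factor for any ratings or capacity.

### 6.2. A factor greater than two

Table 1 shows the schedule from the proof of Theorem 2 for $a=10/3$ and $b=1$, where $\lambda=11/130$.

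**Table 1.** A worst-case schedule with $e_0=\varepsilon$. Terms of order $\varepsilon$ are omitted except in $G_1$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $P_t$ | 10/3 | 0 | 0 | 11/39 | 1 | 0 |
| $G_t$ | $\varepsilon$ | 1 | 1 | 119/130 | 7/10 | 1 |
| $e_t$ | 10/3 | 7/3 | 4/3 | 7/10 | 1 | 0 |

To see informally why mass two fails, note that mass one must generate in interval 1. The other mass one must then pump $10/3$, and cannot empty itself by the end of interval 4. It must generate in interval 5, as must the members that pumped in interval 4. Too little mass is left to pump in interval 5 and supply interval 6. As $\varepsilon\to0$, the least sufficient mass tends to $791/390$.

## 7. Conclusion and future work

For devices with constant ratings, zero minimum levels, and a free final SOC, the tightened SOC constraints turn an unbounded relative gap into a factor of at most three. When $E\ge2(a+b)$, the exact factor is (1).

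Questions not settled here include:

- the exact factor when $E<2(a+b)$,
- the exact factor on scenario trees, and
- whether single-price objectives can give a factor greater than two.

## Appendix. Proof of item 1 of Theorem 2

### Reducing to an initial SOC near the lower limit

Suppose first that $e_0\ge b$ and $E-e_0\ge a$. Use two members of weight one. In each interval, the fuller generates $G_t$ and the other pumps $P_t$. Their mean SOC beforehand is $(e_{t-1}+e_0)/2$, which lies in $[G_t,E-P_t]$ because both $e_{t-1}$ and $e_0$ do. So both actions are feasible.

Otherwise, after reflecting and scaling, we may assume that
$$e_0<b=1,\qquad E\ge2a+2.$$

Fix a vertex of $\mathbb X'$. The face on which a given interval is idle is a copy of $\mathbb X'$ for a shorter horizon. We may therefore assume that no interval is idle.

Give members of total mass one the initial *level* $e_0$, and all other members the initial level zero. Levels change with pumping and generation as the SOC does, so their weighted sum, the *content*, is $e_t$. A member's SOC exceeds its level by $0$ or $e_0$. It is thus enough to keep levels in $[0,E-1]$. All moves below keep them in $[0,(E+a)/2]$, which is contained in that range.

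For a single interval, write $P,G$ for its actions and $e,e'$ for the content before and after. Any two of $P,G,e'$ determine the third, so only two need checking.

A member *empties* if it generates its entire level. Members of positive level are *occupied*, and $N$ denotes their mass. We use two kinds of configuration:

- A *pair* $(y,z)$ has an upper half of mass one at level $y$ and a lower half of mass one at level $z\le y$. Any other members are at level zero.
- A *light* configuration has $N\le1$ and all levels at most $\min\{a,1\}$.

The following moves apply for every $a$.

**(M1)** *From a pair with $y\ge G$, we can reach a pair.*

The upper half generates $G$ and the lower half pumps $P$. Note that $z+P\le e/2+P\le(E+a)/2$.

**(M2)** *From a light configuration, if $e'>1$, we can reach a pair.*

Let $y=\min\{a,e'\}$ and $z=e'-y$. Then $0\le z\le e-G$, and every current level is at most $y$. Since $N\le1$, the energy held above level $z$ is at least $e-z\ge G$. Lower some members to $z$ so as to generate exactly $G$. Complete this group to mass one with unoccupied members, which pump $z$. A second mass one, containing all other occupied members, pumps up to $y$.

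**(M3)** *Under full generation with $1<e\le2$, we can reach the pair $(e-1,0)$ from any pair, or from any fleet of mass two with all levels at most one.*

The lowest mass one empties and the upper mass one falls to $e-1$. For a pair, the amounts generated are $z\le1$ and $1-z$. In the other case, the least level $\ell$ in the upper mass satisfies $e\le1+\ell$, so each upper member generates between zero and one.

### Constructing a fleet when $a\le1$

We use mass two. Call a configuration *low* if $e\le1$, all levels are at most one, and $N\le1+e$. Light configurations are low, as is the pair $(e,0)$ when $e\le1$. The *room* of a member is one minus its level.

**(L1)** *From a low configuration, if $e'\le1$, we can reach a low configuration. If the interval is lower-tight, we can reach a light one.*

Choose a set $U$ of mass $1+e$ containing the occupied members. Its total room is one. Empty the fraction $\theta=G/e$ of the weight of every member of $U$, taking $\theta=0$ if $e=0$.

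Let $W$ consist of the rest of $U$ and mass $\min\{\theta,1-e\}$ from outside $U$. Its total room is
$$R=\min\{1,2-\theta-e\}\ge1-\theta e=1-G\ge P/a.$$
If $P>0$, each member of $W$ pumps the fraction $P/R\le a$ of its room. All occupied members now lie in $W$, whose mass is its content plus its room, and so is at most $e'+1$.

If the interval is lower-tight, we instead empty all occupied members. The previously unoccupied mass is at least $1-e\ge P/a$, and mass $P/a$ of it pumps $a$.

**(L2)** *From a pair, if $e>1\ge e'$, we can reach a low configuration.*

There are three cases.

- Suppose $G\le y\le1$. Empty mass $G/y$ of the upper half, and let the lower half pump $P$. Then $z+P\le e'\le1$ and $N\le2-G\le1+e'$.
- Suppose $y<G$. Empty everything except mass $n=(e-G)/z<1$ of the lower half. Since $e>1$,
$$n=\frac{e-G}{e-y}\ge\frac{1-G}{1-y}\ge\frac{1-G}{1-z}.$$
Each remaining member pumps $P/n\le a(1-z)$. Levels stay at most one, and $N<1$.
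- Suppose $y>1$. Then $z+P=e'-(y-G)<1$. Put $q=\min\{a,1-z\}$ and $n=P/q\le1$. Mass $n$ of the lower half pumps $q$, and the rest of that half empties. The upper half falls to $y-G+(1-n)z$, which lies in $[y-G,e']$. It remains to check $n\le e'$, since $N\le1+n$. If $q=1-z$, this holds because mass $n$ ends at level one. If $q=a$, then $n\le1-G<y-G\le e'$.

Now divide the horizon into *blocks*. Each consists of a possibly empty run of full pumping, followed by one *closing* interval that is not full pumping. If necessary, append a last interval with $P=0$ and $G=\min\{1,e_T\}$. It is not uneven, so the conclusion of Lemma 2 still holds.

We maintain the following at the start of every block:

> If the content exceeds one, the configuration is a pair. Otherwise it is low, and it is also light or a pair unless the preceding interval is uneven.

This holds initially. For a block, let $e$ be the initial content, $A$ the total pumping in the run, $w=e+A$, and $e'$ the content after the closing interval. Any allocation of the run's pumping that gives each member at most $A$ is feasible, by spreading it equally over the run.

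An upper-tight closing interval has $e'=E-G>1$. A lower-tight one has $w\le1$ and $e'\le1$.

*Case 1: $w\le1$ and $e'\le1$.* Apply (L1) throughout. The closing interval is lower-tight or uneven, so the invariant is maintained. In the remaining cases we assume Case 1 does not apply.

*Case 2: the block starts from a pair, or from a light configuration with $A>0$, or from a low configuration with $w\ge2$.* We first reach a pair at the end of the run.

- From a pair, use (M1).
- From a light configuration, go to $(y,w-y)$ with $y=\max\{a,w/2\}$, placing the occupied members in the upper half. This is possible because $e\le a\le A$ implies $y\le A$.
- From a low configuration with $w\ge2$, go to $(w/2,w/2)$. This is possible because $1\le w/2\le A$.

If $e'>1$, then $w-2G=e'-P-G>0$, since $P+G\le1$. So (M1) executes the closing interval. If $e'\le1$, then $w>1$. We use (M3) for full generation and (L2) for an uneven interval.

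*Case 3: the block starts from a light configuration and $A=0$.* Then $e'>1$, and (M2) applies.

*Case 4: none of the above.* The block starts low, follows an uneven interval, and has $w<2$. Since $e>0$ and $w<E$, the run contains no tight interval. By Lemma 2, the closing interval is not uneven. It is not upper-tight, since $w+P<E$, and it is not lower-tight, since Case 1 does not apply.

It is therefore full generation, with $1<w<2$. During the run, let each member pump the fraction $A/(2-e)\le\min\{A,1\}$ of its room. Then apply (M3).

This completes the construction for $a\le1$.

### Constructing a fleet when $a>1$

Now $a=m+f$. We use mass $2+\zeta$, where $\zeta=f\max\{\lambda,0\}$. Call a pair with $e>1$ *ready* if both levels are at least one or if it equals $(1,e-1)$.

**(N1)** *From a light configuration, if $e'\le1$, we can reach a light one.*

Empty enough members to generate $G$. Complete the other occupied members to mass one using previously unoccupied members. This group has room $1-e+G\ge P$, and does the pumping.

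**(N2)** *From a ready pair, if $e'\le1$, we can reach a light configuration.*

Here $e\le2$, so the pair is $(1,z)$, and $z+P=e'-1+G\le1$. Let $n=P/(1-z)\le1$, with $n=0$ if $P=0$. Mass $n$ of the lower half pumps to level one, and the rest of that half empties. Mass $n$ of the upper half empties, and the rest is lowered to total content $e'-n$. This is possible because $n\le z+P\le e'\le1$.

**(N3)** *Under full pumping, we can reach a ready pair from any light configuration or pair.*

Suppose $e\le1$. If $e'\le2$, go to $(1,e'-1)$, noting that $e'-1>e$. Otherwise raise both halves to $e'/2\in(1,a]$.

Suppose $e>1$. If $z+a\le y$, the lower half pumps $a$. Otherwise raise both halves to $e'/2$, which exceeds one and lies in $[y,z+a]$.

**(N4)** *Under full generation with $e>2$, a pair leads to a pair, and a ready pair to a ready pair.*

If the pair is not ready, use (M1). If it is ready and $e'\ge2$, take the unit of energy from above level one. If it is ready and $e'<2$, go to $(1,e'-1)$.

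**(N5)** *In an upper-tight interval, any pair leads to a ready pair.*

Use (M1). Since $P/2+G\le a$, the new levels satisfy
$$y-G\ge(E-P)/2-G\ge1,\qquad z+P=E-y\ge1.$$

In a lower-tight interval, all occupied members will empty. The pumping will be done by previously unoccupied members of mass
$$\mu(P)=\begin{cases}\min\{1,P\},&P\le m,\\ 1+\zeta,&P>m.\end{cases}$$
It therefore suffices to ensure, just before every lower-tight interval $j$, that

$$\text{all levels are at most one and }\ N+\mu(P_j)\le2+\zeta. \tag{8}$$

Every light configuration satisfies (8).

An *excursion* begins at time zero or with the pumping of a lower-tight interval $i$. It ends just before the next lower-tight interval $j$, or at the end of the horizon. An excursion between $i$ and $j$ is *critical* if the intervals strictly between them are $k\ge0$ full generations followed by one uneven interval $t=j-1$, with $e_{t-1}>1$.

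Consider a non-critical excursion. At time zero the configuration is light. If $P_i\le1$, mass $P_i$ pumps one, which gives a light configuration. If $P_i>1$, mass one pumps $P_i$, which gives the pair $(P_i,0)$. We then use:

- (N5) for upper-tight intervals, which have $e>1$;
- (N3) for other full pumping;
- (M3) or (N4) for other full generation, which has $e>1$ because it is not lower-tight;
- (N1) or (M2) for an uneven interval starting from a light configuration;
- (N2) if $e'\le1$, and (M1) otherwise, for an uneven interval starting from a ready pair.

These moves give a light configuration when the content is at most one, and a pair otherwise.

We must still consider an uneven interval $t$ that starts from a pair that is not ready. The first three rules preserve the property of being light or ready, and the first two establish it. By Lemma 2, any two uneven intervals of an excursion have an upper-tight interval between them. So the excursion must have begun with $P_i>1$, only full generations lie between $i$ and $t$, and the pair is $(e_{t-1},0)$ with $e_{t-1}>1$.

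Apply (M1) in interval $t$. If $e_t>1$, continue with the rules above. If $e_t\le1$, consider the next interval, if there is one. It is not uneven, by Lemma 2, and not upper-tight, since $1+a<E$. It is not lower-tight, since the excursion is not critical, and this also excludes full generation. It is therefore full pumping, and (N3) gives a ready pair.

Thus (8) holds whenever a non-critical excursion ends at a lower-tight interval.

### Treating a critical excursion

Write $P,G$ for the actions of the uneven interval $t$, and put $e_{t-1}=1+h$. Since $e_t=G_j\le1$, we have $0<h\le1$. Also,
$$P_i=k+1+h,\qquad r:=e_t-P=1+h-G\in[h,1].$$

A group of mass $\mu(P_i)$ will do all the generation in intervals $i+1,\dots,t$ and retain content $r$. Each of its members pumps in interval $i$ exactly what it later generates and retains. In interval $t$, mass $P\le1$ from outside the group pumps to level one. At least mass one is available for this.

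*Suppose $P_i\le m$.* Every member of the group generates one in each of the $k$ full generations. Mass $G$ generates one in interval $t$, and mass $r$ retains level one, the rest retaining nothing. Each member pumps at most $k+2\le m$. Afterwards $N=r+P=e_t\le1$, so (8) holds.

*Suppose $P_i>m$.* Then $k+1=m$ and $0<h\le f$, and the group has mass $1+\zeta$. Let mass $n_1$ retain level one, mass $n_f$ retain level $f$, and the rest retain nothing, where
$$n_1=\min\Big\{r,\frac{m\zeta+1-G}{1-f}\Big\},\qquad n_f=\frac{r-n_1}{f}.$$
These masses fit in the group, because
$$n_1+n_f=\max\Big\{r,\frac{h-m\zeta}{f}\Big\}\le1.$$

To allocate generation, first let the entire group generate one in each of the $m$ intervals $i+1,\dots,t$. This gives a non-negative surplus in each interval, with total $m\zeta+1-G\ge(1-f)n_1$. Reduce the total generation of each member retaining level one by $1-f$, dividing the reduction among the intervals in proportion to their surpluses. Remove any remaining surplus by scaling down. Each member then needs to pump at most $m+f=a$ in interval $i$.

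After interval $t$, all levels are at most one and
$$N=\max\Big\{e_t,\ P+\frac{h-m\zeta}{f}\Big\}.$$
If $N\le1$, then (8) holds. Otherwise
$$N=1+Q-m\zeta/f,\qquad\text{where } Q=P-(f-h)/f.$$
In this case $e_t\ge h+P\ge fN>f$. By (3), $P_j\le a(1-e_t)<a(1-f)\le m$, and so $\mu(P_j)=\min\{1,P_j\}$.

Constraint (3) in interval $t$ gives $e_t\ge h+P(a+1)/a$. Using $h\le f$ and the definition of $\lambda$,
$$P_j\le a(1-h)-(a+1)P\le a(1-f)-(a+1)Q=1+(a+1)(a\lambda-Q).$$
Whatever the sign of $a\lambda-Q$, it follows that $\min\{1,P_j\}\le1+a\lambda-Q$. Therefore
$$N+\mu(P_j)\le2+a\lambda-m\max\{\lambda,0\}\le2+f\max\{\lambda,0\}=2+\zeta.$$
This is (8), and the construction is complete. Q.E.D.
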